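\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage{algorithm}

\newcommand{\cost}{\textsc{cost}}
\newcommand{\opt}{\mathrm{opt}}
\newcommand{\Apos}{A_{pos}}
\newcommand{\Atake}{A_{take}}
\newcommand{\Amon}{A_{mon}}
\newcommand{\Amix}{A_{mix}}
\newcommand{\cQ}{\mathcal{Q}}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\loc}{loc}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{fact}{Fact}
\newtheorem{definition}{Definition}

\begin{document}

\title{Truthful Constant-Factor Mechanisms for Delivery\\ with Heterogeneous Agents}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A set of $m$ packages has to be moved through an undirected graph by $k\ge 2$ selfish agents of unit capacity. Each agent privately knows its \emph{weight}, the positive amount of energy it spends per unit of distance. The objective is to minimize the total energy. B\"artschi, Graf and Penna gave a polynomial-time truthful mechanism with approximation ratio $4\,w_{\max}/w_{\min}$ and asked whether the dependence on the weights can be removed. This has since been achieved when the weights are public.

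We achieve it for private weights. We present a deterministic polynomial-time mechanism that is truthful, guarantees voluntary participation, and has an absolute constant approximation ratio, at most $3300$, for any number of agents and packages. A second mechanism with the same properties has ratio $\min\{4\,w_{\max}/w_{\min},\,48000\}$, so its guarantee is never worse than the earlier one. Both mechanisms may prescribe idle travel, whose energy is included in these ratios.
\end{abstract}

\section{Introduction}

A company that hires independent couriers has two problems to solve at once. It must plan routes that use little energy, which is NP-hard. It must also learn the couriers' consumption rates, which they will misstate if this pays off. An approximation algorithm for the first problem is in general of no use for the second, since a courier may be able to obtain more work by pretending to be less efficient. B\"artschi, Graf and Penna~\cite{BGP} introduced this mechanism design problem. Each of their mechanisms for multiple packages has either a ratio that grows with the spread of the rates or a running time exponential in the number of packages. We show that neither is necessary.

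\subparagraph{Our model.}
We use the model of~\cite{BGP}. The input is a connected undirected graph $G$ with positive edge lengths and a set $J$ of $m$ packages, where package $j$ has to get from node $s_j$ to node $t_j\neq s_j$. There are $k\ge2$ agents. Agent $i$ starts at node $p_i$, has weight $w_i>0$, and holds at most one package at any time. Packages may be dropped and handed over at nodes, and agents need not return. If agent $i$ travels distance $d_i(x)$ in a feasible solution $x$, then $\cost(x,w)=\sum_i w_i\,d_i(x)$. We write $\opt(w)$ for the minimum cost over all feasible solutions, and $w_{\max},w_{\min}$ for the extreme weights. All input numbers are rationals given in binary.

\subparagraph{Mechanism design.}
The weights are private and everything else is public. A mechanism $(A,P)$ receives positive bids $w'$, prescribes a solution $A(w')$, and pays $P_i(w')$ to agent $i$. The utility of agent $i$ is $P_i(w')-w_i\,d_i(A(w'))$. We ask for three properties:
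\begin{itemize}
\item \emph{Truthfulness.} Whatever the others bid, the bid $w_i$ maximizes the utility of agent $i$.
\item \emph{Voluntary participation.} This utility is never negative under truthful bidding.
\item \emph{Approximation ratio $\rho$.} For all $w$ we have $\cost(A(w),w)\le\rho\cdot\opt(w)$.
\end{itemize}

\subparagraph{Our results.}
Our main result (Theorem~\ref{thm:main}) is a deterministic polynomial-time truthful mechanism with voluntary participation and ratio $3300$. This gives a truthful answer to the main open question of~\cite{BGP}, which was left open there even for constant $k$. In Section~\ref{sec:take} we design an approximation algorithm that need not be monotone. In Section~\ref{sec:higher} we prove that its violations of monotonicity are cheap in total, and in Section~\ref{sec:mon} we remove them by lengthening routes. In Section~\ref{sec:mix} we obtain the ratio $\min\{4\,w_{\max}/w_{\min},\,48000\}$ (Theorem~\ref{thm:mix}).

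The lengthened routes are ordinary walks in $G$, and no agent turns inside an edge. They may repeat a path many times, in which case the number of repetitions is output in binary. We have not optimized the constants, and we make no claim about the size of the payments.

\subparagraph{Related work.}
Delivery with weighted agents is due to B\"artschi et al.~\cite{STACS17}. They showed that forbidding handovers loses at most a factor $2$, and gave a $(4\,w_{\max}/w_{\min})$-approximation algorithm $\Apos$. The truthful mechanisms of~\cite{BGP} have ratio $4\,w_{\max}/w_{\min}$ in polynomial time, ratio $2$ in time $f(m)\cdot\mathrm{poly}$, and ratio $3.6$ in time $k^m\cdot\mathrm{poly}$. We know of no later truthful improvement.

For public weights, more is known. Rathinam, Ravi, Bae and Sundar~\cite{RRBS} gave a $2$-approximation for a heterogeneous multi-depot traveling salesman problem. With Lemma~\ref{lem:reduction} below, it yields an $8$-approximation for delivery. Erlebach, Luo and Zhang~\cite{ELZ} extended their method to a constant-factor approximation for the total travel time of drones with different speeds, where inverse speeds play the role of weights. Their algorithm lets fast drones absorb whole trees of slower ones, and our takeover step is of the same kind. These results do not address incentives.

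Rounding bids to powers of a constant is standard in mechanisms for related machines, see e.g.~\cite{AAS}. Non-monotone algorithms can be repaired by ironing in Bayesian settings~\cite{Myerson,HL}, but this need not preserve a worst-case ratio. Repairing them with dummy work is an obvious alternative, for which we claim no credit. Our contribution is an algorithm for which that repair costs only a constant factor.

\section{Preliminaries}

\subparagraph{Mechanisms.}
Call an algorithm $A$ \emph{monotone} if, for every $i$ and $w'_{-i}$, the function $z\mapsto d_i(A(z,w'_{-i}))$ is nonincreasing and vanishes for all sufficiently large $z$.

\begin{theorem}[\cite{Myerson,AT}]\label{thm:payments}
A monotone algorithm $A$ together with the payments
\[
P_i(w')=w_i'\,d_i(A(w'))+\int_{w_i'}^{\infty}d_i(A(z,w'_{-i}))\,dz
\]
is a truthful mechanism satisfying voluntary participation.
\end{theorem}

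A weight vector is \emph{rounded} if its entries are integer powers of $9$. We write $\hat w$ for the vector obtained by rounding each entry of $w$ up to such a power. An agent is \emph{cheaper} than another if its weight is strictly smaller.

\subparagraph{Tours and covers.}
Let $\ell_j=\dist(s_j,t_j)>0$ be the \emph{length} of package $j$. We regard all packages $j$ and all starting positions $p_i$ as distinct points. Put $\loc(j)=s_j$, $\loc(p_i)=p_i$ and $\ell_{p_i}=0$. Then
\[
c(x,y)=\ell_x+\dist(\loc(x),\loc(y))+\ell_y\qquad(x\ne y)
\]
defines a metric. We write $c(v_1,\dots,v_\nu)$ for the length of a path in this metric, and $\Delta$ for the ratio between its largest and smallest positive distance.

A \emph{tour} $Z$ of agent $i$ is a cycle through $p_i$ and a possibly empty set of packages. Its length under $c$ is $|Z|$. The agent \emph{executes} $Z$ by visiting the sources in order, making the round trip $s_j,t_j,s_j$ at each of them, and returning to $p_i$. This walk has length exactly $|Z|$ and can deliver any subset of the packages on $Z$. Clearly
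\begin{equation}\label{eq:tour}
|Z|\ge 2\sum_{j\in Z}\ell_j,\qquad\text{and}\qquad |Z|\ge 2c(p_i,j)\quad\text{for each package }j\in Z.
\end{equation}

A \emph{cover} of $U\subseteq J$ is a family of tours that together visit all of $U$. Under weights $u$, a tour $Z$ of agent $i$ costs $u_i|Z|$. Let $F_u(U)$ be the minimum cost of a cover of $U$, and let $F_u^{-i}(U)$ be the minimum over covers that do not use agent $i$. Both functions are monotone and subadditive in $U$, positive for $U\neq\emptyset$, and monotone and homogeneous in $u$. By merging and shortcutting, any cover can be turned at no extra cost into one with a single tour per agent whose package sets partition $U$.

The next lemma is a variant of the argument of~\cite{STACS17} on the benefit of collaboration.

\begin{lemma}\label{lem:reduction}
For all $w$ we have $F_w(J)\le4\,\opt(w)$.
\end{lemma}
\begin{proof}
Form the multigraph of all edge traversals in an optimal solution. Consider a component of total length $\lambda>0$, and let $i$ be an agent of minimum weight among those moving in it. The component contains $p_i$ and costs at least $w_i\lambda$. Each traversal moves at most one package, so the packages with source in the component satisfy $\sum_j\ell_j\le\lambda$. A doubled spanning tree visits their sources within length $2\lambda$. Hence $i$ has a tour of length at most $4\lambda$ through these packages. Sum over the components.
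\end{proof}

\subparagraph{Two subroutines.}
We use the following deterministic algorithms as black boxes.

\begin{theorem}[\cite{RRBS}]\label{thm:B}
Consider a set of targets and $k$ vehicles, each with its own depot and its own symmetric travel costs obeying the triangle inequality. Suppose the cost between any two targets is nondecreasing in the index of the vehicle. Then one can find in polynomial time one possibly empty tour per vehicle, such that all targets are visited and the total cost is at most twice the minimum.
\end{theorem}

Sorting the agents by weight and using the costs $u_i\cdot c$, we obtain for each $U\subseteq J$ a cover $B(U,u)$ of cost at most $2F_u(U)$.

\begin{theorem}[Theorem~3.1 in~\cite{DFPS}, extending~\cite{CGRT}]\label{thm:prize}
Consider a rooted undirected graph with nonnegative edge costs and node prizes. The \emph{profit} of a tree or walk is the total prize of its node set minus the total cost of its edges. One can find in polynomial time a tree containing the root whose profit is at least that of every walk starting at the root.
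\end{theorem}

\section{Truthful Approximation Mechanisms}

\subparagraph{A first approach.}
The general mechanism of~\cite{BGP} lists a few solutions without looking at the bids and returns the cheapest one. This scheme cannot give what we want.

\begin{fact}
For all $m\ge1$ and $\omega>1$ there is an instance on which every fixed set of fewer than $2^m$ solutions has ratio at least $\omega/(2m)$ for some weights with $w_{\max}/w_{\min}=\omega$.
\end{fact}
\begin{proof}
Join each $s_j$ to $t_j$ by a unit edge, put an agent on both ends, and link $s_1,\dots,s_m$ by a path with edges of length $\omega$. In each pair give one agent weight $1$ and the other weight $\omega$. For each of these $2^m$ choices the optimum is at most $2m$, and any solution of cost below $\omega$ moves exactly the agents of weight $1$.
\end{proof}

\subparagraph{Main algorithmic issue.}
We aim instead at Theorem~\ref{thm:payments}. The idea is to make each agent travel at least as far as it would with any higher bid. This ensures monotonicity, but the cost now combines routes from $k$ different runs of the algorithm. An approximation guarantee for each run bounds the sum only up to a factor $k$.

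We avoid this factor by enforcing two local properties. First, cheap agents take over expensive tours eagerly, even at some loss. Second, every final tour is nearly optimal for its own packages, up to a small additive error. We then show that work which an agent keeps after raising its bid is work for which it has no competitor at its true weight. Such work can be charged to a single benchmark cover, simultaneously for all agents.

\subsection{An approximation algorithm with takeovers}\label{sec:take}

Algorithm $\Atake$ maintains a \emph{reference cover} $R$ and, for each agent $i$, a tour $Z_i$ with package set $S_i$. We say that $i$ \emph{holds} the packages in $S_i$. The number $y_i$ records what these packages cost in $R$. Takeovers are judged against $y_i$ and not against the current cost of $Z_i$, so that their losses do not multiply. Here and below, ties are broken by a fixed rule.

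\begin{algorithm}[ht]
\caption{$\Atake$}
\textbf{Input:} A rounded weight vector $u$.\\
\textbf{Output:} Tours $Z_1,\dots,Z_k$ whose package sets $S_1,\dots,S_k$ partition $J$.
\begin{enumerate}
\item Let $R:=B(J,u)$, and let $\delta$ be its cost divided by $72k$.
\item Merge and shortcut $R$ so that it has one tour per agent and visits each package once. Let $Z_i$ be the tour of $i$ in $R$, and let $y_i:=u_i|Z_i|$.
\item For an agent $g$, let $H_g$ be the complete graph whose nodes are the root $S_g\cup\{p_g\}$ and the nonempty sets $S_h$ with $u_h>u_g$. An edge costs $u_g$ times the minimum $c$-distance between its two sets. The root has prize $0$ and $S_h$ has prize $2y_h$.

While Theorem~\ref{thm:prize} returns a tree $T$ of positive profit in some current $H_g$, do a \emph{takeover}. Join $Z_g$ and the tours $Z_h$ of the other nodes of $T$ by two copies of each edge of $T$, and shortcut an Euler tour to get the new $Z_g$. For each such $h$, add $y_h$ to $y_g$, make $Z_h$ empty, and set $y_h:=0$.
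\item If for some $i$ the cover $B(S_i,u)$ costs less than $y_i-\delta$, substitute it in $R$ for the tours that serve $S_i$, and go to Step~2. Otherwise stop.
\end{enumerate}
\end{algorithm}

\begin{lemma}\label{lem:take}
Algorithm $\Atake$ runs in polynomial time, and its output satisfies the following.
\begin{enumerate}
\item[(a)] $\sum_i u_i|Z_i|\le 9F_u(J)$.
\item[(b)] $u_i|Z_i|\le 9F_u(S_i)+F_u(J)/(8k)$ for every $i$.
\item[(c)] Let $u_g\le u_q$ and $x\in S_g\cup\{p_g\}$. If the packages $v_1,\dots,v_\nu$ are all held by agents of weight greater than $u_q$, then $u_g\,c(v_1,\dots,v_\nu,x)\ge2F_u^{-q}(\{v_1,\dots,v_\nu\})$.
\item[(d)] If $u_g<u_h$, $v\in S_h$ and $x\in S_g\cup\{p_g\}$, then $u_g\,c(v,x)\ge\frac49u_h|Z_h|$.
\item[(e)] If $u_h>2\Delta u_g$ for some $g$, then $S_h=\emptyset$.
\end{enumerate}
\end{lemma}
\begin{proof}
Step~3 preserves two invariants. The first is that $S_i$ is the union of the package sets of some tours of $R$, which have total cost $y_i$ and belong to agents of weight at least $u_i$. This holds because whole sets move, and only to cheaper agents. In particular, Step~4 is well defined. The second invariant is
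\begin{equation}\label{eq:invariant}
u_i|Z_i|\le\tfrac92\,y_i .
\end{equation}
Indeed, in a takeover we have $u_g\le u_h/9$ for each absorbed $h$, and the edges of $T$ cost less than $2\sum_hy_h$. So $u_g|Z_g|$ grows by at most $\frac19\cdot\frac92\sum_hy_h+4\sum_hy_h=\frac92\sum_hy_h$.

Each takeover moves a package to a cheaper agent, so Step~3 ends after at most $mk$ takeovers. Each restart lowers the cost of $R$ by more than $\delta$, so there are at most $72k$ restarts.

The sum of the $y_i$ is the cost of $R$, which is at most $2F_u(J)$. With~\eqref{eq:invariant} this gives (a). At termination $y_i\le2F_u(S_i)+\delta$ and $\delta\le F_u(J)/(36k)$, which gives (b).

For (c), let $N$ be the set of holders of $v_1,\dots,v_\nu$. The sequence $x,v_\nu,\dots,v_1$ induces a walk from the root of $H_g$ with prize $2\sum_{h\in N}y_h$ and cost at most $u_g\,c(v_1,\dots,v_\nu,x)$. At termination no such walk has positive profit, so
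\begin{equation}\label{eq:stable}
u_g\,c(v_1,\dots,v_\nu,x)\ge2\sum_{h\in N}y_h .
\end{equation}
By the first invariant, $\sum_{h\in N}y_h$ is the cost of a cover of $\{v_1,\dots,v_\nu\}$ that does not use $q$. This proves (c). Part (d) follows from~\eqref{eq:stable} with $q=g$ and $\nu=1$, together with~\eqref{eq:invariant}. Finally, if $u_g<u_h$ and $v\in S_h$, then (d) and~\eqref{eq:tour} give $u_g\,c(v,p_g)\ge\frac89u_h\,c(v,p_h)$. Hence $u_h\le\frac98\Delta u_g$, which proves (e).
\end{proof}

\subsection{The effect of higher bids}\label{sec:higher}

Throughout this subsection we fix a rounded vector $w$ and write $F=F_w(J)$. For an integer $a\ge0$, \emph{run $(i,a)$} is the run of $\Atake$ on $(9^aw_i,w_{-i})$. Let $S_i^a$ be the package set and $r_i^a$ the tour length of agent $i$ in that run. By Lemma~\ref{lem:take}(e), the maximum
\[
L_i=\max_{a\ge1}r_i^a
\]
exists. Our goal is to bound $\sum_iw_iL_i$. We compare the different runs through the following notion, which depends only on $w$ and is never computed. It is in the spirit of the rule in~\cite{GW} that a component keeps growing while its prizes pay for the growth.

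\begin{definition}[Attraction]
Agent $q$ \emph{attracts} package $v$ if there is a sequence of packages $v=v_1,\dots,v_\nu$ such that, with $v_{\nu+1}=p_q$,
\begin{equation}\label{eq:attract}
w_q\,c(v_1,\dots,v_{\mu+1})<2F_w^{-q}(\{v_1,\dots,v_\mu\})\qquad\text{for all }\mu=1,\dots,\nu .
\end{equation}
\end{definition}

\begin{lemma}\label{lem:capture}
Let $q$ attract $v$, and let $u\ge w$ be rounded with $u_q=w_q$. Then in $\Atake(u)$ the holder $g$ of $v$ has $u_g\le w_q$. In particular, if an agent $q\ne i$ attracts a package of $S_i^a$, then $w_q\ge9^aw_i$.
\end{lemma}
\begin{proof}
Suppose not, and take a sequence as in~\eqref{eq:attract}. Let $\mu\in\{1,\dots,\nu\}$ be maximal such that $v_1,\dots,v_\mu$ are all held by agents of weight greater than $u_q$. Then $v_{\mu+1}\in S_g\cup\{p_g\}$ for some $g$ with $u_g\le u_q$. Lemma~\ref{lem:take}(c) and $F_u^{-q}\ge F_w^{-q}$ contradict~\eqref{eq:attract}. For the last claim, consider run $(i,a)$.
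\end{proof}

\begin{lemma}\label{lem:blocks}
Let $Z$ be any tour of agent $q$, and let $N$ be the set of packages on $Z$ that $q$ does not attract. Then $F_w^{-q}(N)\le w_q|Z|/2$.
\end{lemma}
\begin{proof}
Write $Z=(p_q,v_1,\dots,v_\nu,v_{\nu+1}=p_q)$, and let $v_\alpha$ be the first package of $N$. The sequence $v_\alpha,\dots,v_\nu$ violates~\eqref{eq:attract}. So for some $\beta\ge\alpha$ we have
\[
F_w^{-q}(\{v_\alpha,\dots,v_\beta\})\le w_q\,c(v_\alpha,\dots,v_{\beta+1})/2 .
\]
Repeat with the first package of $N$ after $v_\beta$, and so on. The resulting blocks contain $N$ and use disjoint parts of $Z$. The claim follows by subadditivity.
\end{proof}

\begin{lemma}\label{lem:benchmark}
There is a cover $\cQ$ of $J$, of cost at most $2F$ under $w$, in which each package lies on exactly one tour and is attracted by the agent of that tour.
\end{lemma}
\begin{proof}
We show by induction on $|U|$ that each $U\subseteq J$ has such a cover of cost at most $2F_w(U)$. This is trivial for $U=\emptyset$. Otherwise take an optimal cover that partitions $U$, and let $N$ be the set of packages not attracted by the agent serving them. Lemma~\ref{lem:blocks} gives $F_w(N)\le F_w(U)/2$, so $N\neq U$. Shortcut $N$ out of the tours and add the cover of $N$ given by induction. The total cost is at most $F_w(U)+2F_w(N)\le2F_w(U)$.
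\end{proof}

We fix such a cover $\cQ$. The next lemma is the core of the analysis.

\begin{lemma}\label{lem:envelope}
$\sum_iw_iL_i\le37F$.
\end{lemma}
\begin{proof}
For each $i$ choose $a_i\ge1$ with $r_i^{a_i}=L_i$, and let $C_i$ be the set of packages of $S_i^{a_i}$ that $i$ attracts.

\emph{The set $C_i$ is costly.} Let $\lambda=9^{a_i}$ and $u=(\lambda w_i,w_{-i})$. Then $F_u\le\lambda F_w$ and $F_u\le F_w^{-i}$. Lemma~\ref{lem:blocks}, applied to the tour of $i$ in run $(i,a_i)$, therefore gives $F_u(S_i^{a_i})\le\lambda F_w(C_i)+w_iL_i/2$. By Lemma~\ref{lem:take}(b),
\[
\lambda w_iL_i\le9\lambda F_w(C_i)+\tfrac92w_iL_i+\lambda F/(8k).
\]
Since $\lambda\ge9$, it follows that
\begin{equation}\label{eq:costly}
w_iL_i\le18F_w(C_i)+F/(4k).
\end{equation}

\emph{The sets $C_i$ are far apart.} We claim that
\begin{equation}\label{eq:apart}
c(v,x)\ge4L_h\qquad\text{whenever } i\ne h,\ w_i\le w_h,\ x\in C_i,\ v\in C_h .
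\end{equation}
By Lemma~\ref{lem:capture}, in run $(h,a_h)$ the package $x$ is held by an agent $g$ of weight $u_g\le w_i\le w_h$. In the same run $v$ is held by $h$, whose weight is at least $9w_h$. In particular $x\ne v$. Lemma~\ref{lem:take}(d) gives $w_h\,c(v,x)\ge u_g\,c(v,x)\ge4w_hL_h$, as claimed.

\emph{Charging to $\cQ$.} A tour $Q\in\cQ$ \emph{meets} $h$ if it contains a package of $C_h$. It \emph{crowds} $h$ if it meets $h$ and also some $i\ne h$ with $w_i\le w_h$. Of any two agents that a tour meets, it crowds at least one.

Let $I$ be the set of agents crowded by no tour. The tours meeting $h$ cover $C_h$, and each tour meets at most one agent of $I$. Thus $\sum_{h\in I}F_w(C_h)\le2F$, and~\eqref{eq:costly} gives $\sum_{h\in I}w_hL_h\le(36+\frac14)F$.

Now fix a tour $Q\in\cQ$ of an agent $q$, and a weight $\theta$. We claim that the agents $h$ of weight $\theta$ crowded by $Q$ satisfy $\sum_hL_h\le|Q|/4$. If there is exactly one, this follows from~\eqref{eq:apart} and the definition of crowding. If there are several, mark one package of $C_h$ on $Q$ for each of them. By~\eqref{eq:apart}, the part of $Q$ from the mark of $h$ to the next mark has length at least $4L_h$, and the claim follows again.

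Since $q$ attracts all packages on $Q$, Lemma~\ref{lem:capture} shows that $Q$ meets only agents of weight at most $w_q$. Summing over $\theta=w_q,w_q/9,\dots$, the agents crowded by $Q$ contribute at most $\frac98\cdot\frac14w_q|Q|$. Hence $\sum_{h\notin I}w_hL_h\le\frac9{16}F$, and the total is at most $37F$.
\end{proof}

A walk in a graph cannot be lengthened by an arbitrary amount, so lengthening will overshoot. To control this we need one more bound. Call package $j$ \emph{long for $i$} if
\[
j\in S_i^a\quad\text{and}\quad r_i^a\le2\cdot9^a\ell_j\qquad\text{for some }a\ge1 .
\]
Let $K_i$ be the set of these packages, and let $\tau_i$ be the length of a shortest tour of $i$ through $K_i$.

\begin{lemma}\label{lem:long}
$\sum_iw_i\tau_i\le4F$.
\end{lemma}
\begin{proof}
Let $j\in K_i$, with $a$ as in the definition, and put $r=r_i^a>0$. We first show that $i$ attracts $j$. We have $F_w^{-i}(\{j\})=2w_q\,c(p_q,j)$ for some $q\ne i$. If $w_q\ge9^aw_i$, this is at least $2\cdot9^aw_i\ell_j\ge w_ir$. Otherwise it is at least $w_ir$ by Lemma~\ref{lem:take}(d) in run $(i,a)$. As $c(j,p_i)\le r/2$, the one-term sequence $j$ satisfies~\eqref{eq:attract}.

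It follows that the sets $K_i$ are disjoint. Indeed, by Lemma~\ref{lem:capture}, a package in $K_i\cap K_h$ with $i\ne h$ would force both $w_i\ge9w_h$ and $w_h\ge9w_i$.

Let $i$ serve $K_i$ by its own tours in $\cQ$, plus a separate tour $(p_i,j,p_i)$ for each $j\in K_i$ that lies on a tour of another agent $q$. For such a package Lemma~\ref{lem:capture} gives $w_q\ge9^aw_i$, so the separate tour costs at most $w_ir\le2w_q\ell_j$. Summed over all $i$, the own tours cost at most $2F$. By disjointness and~\eqref{eq:tour}, the separate tours cost no more than $\cQ$, hence also at most $2F$.
\end{proof}

\subsection{An absolute constant-factor approximation mechanism}\label{sec:mon}

Algorithm $\Amon$ builds a route for every rounded bid of an agent, from high bids down to the actual one. Each route is at least as long as the previous one. It comes with a \emph{list} of packages, any subset of which it can deliver. To keep the overshoot from accumulating, we change the route only when necessary, and we include all packages seen so far whenever the current length allows it.

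\begin{algorithm}[ht]
\caption{$\Amon$}
\textbf{Input:} Bids $w'$. Let $w$ be $w'$ rounded up to powers of $9$.\\
\textbf{Output:} A feasible solution.

\smallskip
For each agent $i$ and each power $z$ of $9$, let $Z(z)$ and $S(z)$ be the tour and package set of $i$ in $\Atake(z,w_{-i})$, and let $U(z)=\bigcup_{z'\ge z}S(z')$. Define a route $\Gamma(z)$ of length $D(z)$ with list $\Lambda(z)$ as follows. For $z>2\Delta\min_{q\ne i}w_q$, route and list are empty. For the remaining powers $z\ge w_i$, in decreasing order:
\begin{enumerate}
\item If $S(z)\subseteq\Lambda(9z)$, keep the route and list of $9z$ and skip Steps~2 and~3.
\item Let $j$ be a shortest package in $U(z)$. Let $Y$ be a tour of $i$ through $U(z)$ obtained by doubling a minimum spanning tree under $c$. Put $X:=Y$ if $|Y|+\dist(p_i,s_j)\le D(9z)$, and $X:=Z(z)$ otherwise.
\item The route $\Gamma(z)$ executes $X$, walks to $s_j$, and then shuttles along a shortest path between $s_j$ and $t_j$. It makes the least number of one-way passes for which $D(z)\ge D(9z)$. Its list is the package set of $X$.
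\end{enumerate}
Agent $i$ follows $\Gamma(w_i)$ and delivers $S(w_i)$.
\end{algorithm}

\begin{lemma}\label{lem:pad}
In the notation of Section~\ref{sec:higher}, agent $i$ travels at most $\frac{29}{18}L_i+2r_i^0+\frac72\tau_i$.
\end{lemma}
\begin{proof}
We drop the index $i$ from $L,r,S,K,\tau$. \emph{Round $a$} is the one with $z=9^aw_i$, and we write $D^a,U^a,\Lambda^a$ accordingly. A round that changes the route, using the shortest package $j$, satisfies
\begin{equation}\label{eq:round}
D^a\le\max\{\,r^a+\dist(p_i,s_j),\ D^{a+1}+\ell_j\,\}.
\end{equation}
If it chooses $X=Y$, then $D^a\le D^{a+1}+\ell_j$. Let $b\ge0$ be minimal with $U^{b+1}\subseteq K$.

\emph{Rounds $a>b$.} Here $U^a\subseteq K$. Hence $|Y|\le2\tau$, and by~\eqref{eq:tour} both $\dist(p_i,s_j)$ and $\ell_j$ are at most $\tau/2$. Put $\Theta=L+\frac52\tau$. A round with $D^{a+1}<\Theta$ ends with $D^a\le\Theta+\tau/2$, by~\eqref{eq:round}.

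Once $D^{a+1}\ge\Theta$, every further change in these rounds chooses $X=Y$. Such a change is caused by some package $j'\in S^a\setminus\Lambda^{a+1}$ and adds at most $\ell_j\le\ell_{j'}$ to the length. The package $j'$ then stays in the list through round $b+1$, so it causes no further change. These changes add at most $\sum_{j'\in K}\ell_{j'}\le\tau/2$ in total. Therefore $D^{b+1}\le L+\frac72\tau$.

\emph{Rounds $b,\dots,0$.} Every package of $U^0$ lies on a tour of $i$ of length at most $\max\{L,r^0\}$. So the first term in~\eqref{eq:round} is at most $\frac32\max\{L,r^0\}$. It remains to add up the terms $\ell_j$. If $b=0$, there is at most one, and it is at most $r^0/2$. If $b\ge1$, then by minimality $S^b$ contains a package that is not long for $i$. This package has length less than $L/(2\cdot9^b)$ and belongs to $U^b,\dots,U^0$. So the terms $\ell_j$ sum to at most $(b+1)L/(2\cdot9^b)\le L/9$. Altogether
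\[
D^0\le\max\bigl\{L+\tfrac72\tau,\ \tfrac32L,\ \tfrac32r^0\bigr\}+\tfrac19L+\tfrac12r^0\le\tfrac{29}{18}L+2r^0+\tfrac72\tau .\qedhere
\]
\end{proof}

\begin{theorem}\label{thm:main}
For any number of packages and any $k\ge2$ unit-capacity agents with positive weights, there is a deterministic polynomial-time truthful mechanism $(\Amon,P)$ satisfying voluntary participation, such that for all bids $w'$,
\[
\cost(\Amon(w'),w')\le825\,F_{w'}(J)\le3300\,\opt(w').
\]
\end{theorem}
\begin{proof}
Let $w$ be the rounded bid vector. The sets $S(w_i)$ all come from the same run $\Atake(w)$, so they partition $J$. Each is contained in the list of its agent's route. Hence the solution is feasible.

The route $\Gamma(z)$ of agent $i$ depends only on $z$ and the other bids. By construction $D(z)\ge D(9z)$, and $D(z)=0$ for large $z$. So $\Amon$ is monotone, and Theorem~\ref{thm:payments} provides the payments. For each agent, only $O(1+\log\Delta+\log(w_{\max}/w_{\min}))$ runs of $\Atake$ are needed, by Lemma~\ref{lem:take}(e). The integral in its payment is a finite sum over the same runs. The running time is therefore polynomial.

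By Lemmas~\ref{lem:pad}, \ref{lem:envelope}, \ref{lem:take}(a) and~\ref{lem:long}, the cost under $w$ is at most
\[
\bigl(\tfrac{29}{18}\cdot37+2\cdot9+\tfrac72\cdot4\bigr)F_w(J)=\tfrac{1649}{18}F_w(J).
\]
Since $w'\le w\le9w'$, the cost under $w'$ is at most $\frac{1649}{2}F_{w'}(J)\le825F_{w'}(J)$. Lemma~\ref{lem:reduction} completes the proof.
\end{proof}

\subsection{Keeping the guarantee for similar weights}\label{sec:mix}

When $w_{\max}/w_{\min}<825$, the ratio of~\cite{BGP} is smaller than that of Theorem~\ref{thm:main}. We now combine the two guarantees. Simply switching between two mechanisms could destroy monotonicity, since a single bid can trigger the switch. In this subsection $w$ is an arbitrary bid vector and $F=F_w(J)$.

We recall $\Apos$ from~\cite{STACS17,BGP}. Treating all $p_i,s_j,t_j$ as distinct points, it computes a minimum-length spanning forest under $\dist$ that contains all edges $\{s_j,t_j\}$ and has exactly one agent in each tree. Each agent walks around its tree, using every edge twice. The resulting solution $x_0$ does not depend on the weights and satisfies
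\begin{equation}\label{eq:apos}
\cost(x_0,w)\le4\,\frac{w_{\max}}{w_{\min}}\,\opt(w)\qquad\text{for all }w,
\end{equation}
see~\cite[Theorem~13]{STACS17}. Let $J_i$ be the package set of agent $i$ in $x_0$, and let $e_i=d_i(x_0)$. The next lemma is close in spirit to the reduction to tree combination in~\cite{ELZ}.

\begin{lemma}\label{lem:top}
If $w_i=w_{\max}$, then $F_w^{-i}(J\setminus J_i)\le3F$ and $\min\{F_w^{-i}(J),\,w_ie_i\}\le3F$.
\end{lemma}
\begin{proof}
Take an optimal cover with one tour $Y_h$ per agent, partitioning $J$. Let $V_h$ consist of $p_h$ and the sources and targets of the packages on $Y_h$.

Suppose no forest edge leaves $V_i$. Then the tree of $i$ spans exactly $V_i$, so $F_w^{-i}(J\setminus J_i)\le F$. The path from $p_i$ through the sources of $Y_i$, together with the package edges, is an admissible replacement for this tree and has length at most $|Y_i|$. Hence $w_ie_i\le2w_i|Y_i|\le2F$.

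Otherwise some forest edge $f$ joins $V_i$ to $V_h$ with $h\ne i$. It is not a package edge. Deleting it cuts off a subtree without an agent, which contains an endpoint $x\in V_g$ of $f$, where $g\in\{i,h\}$. The edge $\{x,p_g\}$ could replace $f$, so $f$ has length at most $\dist(x,p_g)\le|Y_g|/2$. The two executed tours and two copies of $f$ thus form a closed walk of length at most $2(|Y_i|+|Y_h|)$ through $p_h$ and all sources of both tours. Adding the round trips and using~\eqref{eq:tour}, we get a tour of $h$ of length at most $3(|Y_i|+|Y_h|)$ that replaces both. Since $w_h\le w_i$, we obtain $F_w^{-i}(J)\le3F$, which implies both claims.
\end{proof}

Call a vector \emph{balanced} if its largest entry is at most $12000$ times its smallest. Call agent $i$ \emph{dispensable at $w$} if $w_ie_i$ exceeds the cost, under $\hat w$, of the cover of $J$ that $B$ computes for the other agents with weights $\hat w_{-i}$.

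Algorithm $\Amix$ calls $\Amon$ on sub-instances. If such an instance has only one agent, we let it execute a fixed tour obtained by doubling a minimum spanning tree. We make each route of $\Amon$ closed by walking it back, which exactly doubles its length.

\begin{algorithm}[ht]
\caption{$\Amix$}
\textbf{Input:} Bids $w$.\\
\textbf{Output:} A feasible solution.
\begin{enumerate}
\item If $w$ is balanced, return $x_0$. Otherwise let $i$ be the agent of maximum weight with least index.
\item If $w_{-i}$ is balanced, call $i$ the \emph{outlier}. The outlier does not move if it is dispensable at $w$, and follows its route in $x_0$ otherwise.
\item Every agent $h$ that is not the outlier follows these routes one after the other:
\begin{enumerate}
\item[(i)] its route in $\Amon$ for all agents and all packages;
\item[(ii)] if $w_h<w_i$, its route in $\Amon$ for the agents other than $i$ and the packages $J\setminus J_i$;
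\item[(iii)] if $w_h<w_i$ and $i$ is dispensable at $(z,w_{-h})$ for some $z\in[w_h,w_i]$, its route in $\Amon$ for the agents other than $i$ and all packages;
\item[(iv)] if $w_{-h}$ is balanced, its route in $x_0$.
\end{enumerate}
\end{enumerate}
\end{algorithm}

\begin{theorem}\label{thm:mix}
For any number of packages and any $k\ge2$ unit-capacity agents with positive weights, there is a deterministic polynomial-time truthful mechanism $(\Amix,P)$ satisfying voluntary participation, with approximation ratio at most $\min\{4\,w_{\max}/w_{\min},\,48000\}$.
\end{theorem}
\begin{proof}
\emph{Feasibility.} Let $w$ be unbalanced. If there is no outlier, the routes (i) deliver all packages. If $i$ is the outlier, all other agents are cheaper than $i$. Then the routes (iii) deliver all packages if $i$ is dispensable, and otherwise the routes (ii) together with the route of $i$ do. All remaining routes are walked empty.

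\emph{Monotonicity.} Fix $h$ and $w_{-h}$, and let $\alpha$ and $\beta$ be the smallest and largest entries of $w_{-h}$. The condition $w_h<w_i$ means $w_h<\beta$, and in that range $i$ does not depend on $w_h$. So the total length of (i)--(iii) is nonincreasing in $w_h$ and vanishes for large $w_h$. If $w_{-h}$ is unbalanced, this is the whole travel distance of $h$. If $w_{-h}$ is balanced, there are three ranges.
\begin{itemize}
\item For $w_h<\beta/12000$, the distance is $e_h$ plus the length of (i)--(iii).
\item For $\beta/12000\le w_h\le12000\alpha$, it is $e_h$.
\item For $w_h>12000\alpha$, agent $h$ is the outlier. It travels $e_h$ as long as $w_he_h$ is at most a threshold independent of $w_h$, and $0$ afterwards.
\end{itemize}
So $\Amix$ is monotone and Theorem~\ref{thm:payments} applies. The test in (iii) depends only on the rounded value of $z$. Above the actual bid, the distance of $h$ is thus a step function with polynomially many breakpoints, all of which we can list. Hence solution and payments take polynomial time.

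\emph{Approximation.} For balanced $w$, the claim is~\eqref{eq:apos}. For unbalanced $w$ it suffices to prove the ratio $48000$. By Theorem~\ref{thm:main} and Lemma~\ref{lem:top}, the closed routes (i) cost at most $1650F$ and the routes (ii) at most $3\cdot1650F$. If any route (iii) is used, then $w_ie_i>F_w^{-i}(J)$. Lemma~\ref{lem:top} then gives $F_w^{-i}(J)\le3F$, so these routes also cost at most $3\cdot1650F$.

An outlier that moves has $w_ie_i\le2F_{\hat w}^{-i}(J)\le18F_w^{-i}(J)$, so it costs at most $54F$ by Lemma~\ref{lem:top}. Item (iv) applies only to a unique cheapest agent. It costs at most $w_{\min}\sum_he_h\le4\,\opt(w)$, by~\eqref{eq:apos} with all weights set to $w_{\min}$. By Lemma~\ref{lem:reduction}, the total is at most $11604F+4\,\opt(w)\le46420\,\opt(w)$.
\end{proof}

\section{Conclusion and open questions}

Unit-capacity delivery admits a deterministic polynomial-time truthful mechanism whose ratio depends neither on the weights nor on the numbers of agents and packages. The constants we prove are much larger than those known for public weights, and the main open question is how far this gap can be closed. It is also open whether a constant ratio is possible without idle travel, and whether the frugality bounds of~\cite{BGP} for a single package have an analogue for many packages.

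\end{document}
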